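# How Smooth Must a Covariance Taper Be at the Origin?

Claude

*Autonomous unpublished manuscript*

Kriging with a tapered covariance is asymptotically optimal if the spectral density of the taper decays quickly enough. Furrer, Genton and Nychka conjectured that this requirement is governed by the principal irregular term of the taper. We study the question for a Matérn field of smoothness $\nu$ in $\mathbb R^d$, a fixed taper, and prediction at one interior point from an arbitrary dense sequence of exact observations. We find the critical order of smoothness at the origin above which every taper is asymptotically optimal. It equals $2\nu$ on the line, and also in the plane if $\nu\le 1/2$. In all other cases it equals $2\nu+d-1$. For isotropic tapers in the plane and $\nu>1/2$ it equals $2\nu+1/2$, and it returns to $2\nu$ if the taper is also positive definite in $\mathbb R^3$. The counterexamples are infinitely differentiable away from the origin, and for $\nu>1$ their loss of efficiency is unbounded. The main tool for the positive results is a thinning theorem: every design has a subset of dimension at most $d-1+\varepsilon$ that predicts almost as well.

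Keywords: infill asymptotics, kriging, principal irregular term, screening effect, spectral synthesis.

## 1 Introduction

A familiar principle of geostatistics holds that interpolation from dense data depends only on the behavior of the covariance near the origin. Tapers are chosen accordingly: one takes a compactly supported correlation function that is at least as smooth at zero as the covariance of the field.

The theorem behind this practice, due to Furrer, Genton and Nychka (2006), has a different hypothesis, namely a pointwise bound on the spectral density of the taper. In their Section 2.3 the authors ask for a condition on the taper itself. They conjecture that the decisive quantity is the principal irregular term (PIT), given enough differentiability away from zero.

This article determines how far such an improvement can go. The answer depends on the dimension, and in the plane it changes abruptly at the exponential covariance.

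### 1.1 Spatial Prediction

Let $\mathcal D\subset\mathbb R^d$ be bounded and open, and let $x^*\in\mathcal D$. After a translation and a change of scale, $x^*=0$ and $\mathcal D\subset\{|x|<1/2\}$. The field $Z$ has mean zero and Matérn covariance

$$K(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega,\qquad f(\omega)=c_K(\alpha^2+|\omega|^2)^{-s},\qquad s=\nu+d/2,$$

with $\alpha,\nu>0$ and $K(0)=1$. A *taper* is a real, continuous, compactly supported positive definite function $T$ with $T(0)=1$. If $g$ is its spectral density, then $KT$ has spectral density $f*g$.

For a finite design $E$ not containing $0$, an *error functional* is a measure $\ell=\delta_0-\sum_{x\in E}\lambda_x\delta_x$. For any signed measure and any covariance $C$ we write $\|\ell\|_C^2=\iint C(x-y)\,d\ell(x)\,d\ell(y)$. Let $\tilde\ell$ be the error functional that minimizes $\|\ell\|_{KT}$, and put

$$\sigma^2(E)=\min_\ell\|\ell\|_K^2,\qquad \mathrm{MSE}(E)=\|\tilde\ell\|_K^2,\qquad \varrho(E)=\|\tilde\ell\|_{KT}^2 .$$

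These are the optimal error, the actual error of the tapered predictor, and the error that the tapered model reports.

**Infill Condition.** *The points $x_1,x_2,\ldots\in\mathcal D\setminus\{0\}$ are distinct and dense in $\mathcal D$, and $E_n=\{x_1,\ldots,x_n\}$.*

We call $T$ *valid* if $\mathrm{MSE}(E_n)/\sigma^2(E_n)\to1$ whenever the Infill Condition holds.

### 1.2 Tapering and Behavior at the Origin

Furrer *et al.* (2006) prove validity under their Taper Condition, in particular when $0<g(\omega)\le C(1+|\omega|^2)^{-s-\epsilon}$ with $\epsilon>0$. They show that $(f*g)/f$ converges at infinity and then apply Stein (1993). Zhang and Du (2008) and Stein (2013) develop this approach further, the latter beyond the Matérn family. Marcotte and Allard (2016) note that the resulting tail condition is only sufficient. Kirchner and Bolin (2022) characterize optimality that holds uniformly over all linear predictands, which is a stronger requirement than ours.

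The behavior of $T$ at zero controls the *mass* of $g$ at high frequencies (Pitman, 1968), but that mass may be concentrated in narrow peaks. For this reason, arguments through the ratio $(f*g)/f$ cannot cover all tapers of a given order below $2\nu+d$, or all isotropic tapers of a given order below $2\nu+1$ (see Section 3.2).

In the negative direction, the classical example is the triangular covariance (Stein and Handcock, 1989). Its anomalies come from a singularity away from the origin, which the conjecture excludes. Stein (2011) shows that information about derivatives can defeat the screening effect. A related mechanism drives our examples, although they include fields that are not differentiable.

### 1.3 Outline

We address two questions.

**Question A.** How much smoothness at the origin guarantees that a taper is valid?

**Question B.** Can a taper fail although it is smoother than the field at the origin and infinitely differentiable elsewhere?

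Section 2 gives sufficient conditions. Section 3 answers Question B affirmatively and collects the critical orders. Section 4 states what remains open. The proofs are in the appendices.

## 2 Sufficient Smoothness at the Origin

### 2.1 The Order of a Taper

A taper has *order* $\beta>0$ if $T(x)=P(x)+O(|x|^\beta)$ as $x\to0$ for some polynomial $P$. It has *PIT* $B|x|^\beta$ if $T(x)=P(x)+B|x|^\beta+o(|x|^\beta)$, where $B\neq0$ and $\beta$ is not an even integer. For noninteger $\nu$ the PIT of $K$ has exponent $2\nu$. The natural reading of the conjecture is therefore that a PIT with $\beta>2\nu$, together with smoothness away from zero, implies validity.

### 2.2 Thinning a Design

A dyadic cube of *level* $i\ge0$ is a set $2^{-i}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. A set $F$ is *$(A,t)$-thin* if, for all $j\ge i\ge0$, each cube of level $i$ contains at most $A2^{(j-i)t}$ cubes of level $j$ that meet $F$. Such a set has dimension at most $t$ at every location and scale.

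**Theorem 2.1.** (Thinning Theorem) *For each $\eta>0$ and $t>d-1$ there is a constant $A=A(\eta,t,d,\nu,\alpha)$ such that every finite design $E$ has an $(A,t)$-thin subset $F$ with $\sigma(F)\le(1+\eta)\sigma(E)$.*

This is a form of the screening effect that needs no assumption on the locations. In particular, $A$ does not depend on their number or their spacing.

### 2.3 A Taper Theorem in the Spatial Domain

The first step reduces validity to a statement about the reported error. It refines the inequality $\varrho\ge\sigma^2$ of Marcotte and Allard (2016).

**Proposition 2.2.** *For each taper there is a constant $\kappa>0$ such that, for all finite designs in $\mathcal D$,*

$$0\le \mathrm{MSE}(E)-\sigma^2(E)\le\kappa\{\varrho(E)-\sigma^2(E)\}.$$

The following condition replaces the Taper Condition. It makes no smoothness assumption away from zero, and $g$ need not be strictly positive.

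**Origin Condition.** *The taper has order $\beta>2\nu+\Delta$, where one of the following holds:*

*(a) $\Delta=d-1$;*

*(b) $\Delta=1/2$, $d=2$ and $T$ is isotropic;*

*(c) $\Delta=0$, $d=2$ and $T$ is the restriction of an isotropic positive definite function on $\mathbb R^3$;*

*(d) $\Delta=1$ and $T$ is isotropic.*

Under this condition, peaks of $g$ at high frequencies have little effect on thin sets.

**Proposition 2.3.** *Under the Origin Condition there is a $t>d-1$ with the following property. For all $A$ and $\eta>0$ there is an $L<\infty$ such that*

$$\|\ell\|_{KT}^2\le(1+\eta)\|\ell\|_K^2+L\int_{|\omega|\le L}|\hat\ell(\omega)|^2d\omega \tag{1}$$

*for every signed measure $\ell$ on a finite $(A,t)$-thin subset of $\mathcal D$.*

These results combine to give the first part of the next theorem. The second part needs a separate argument.

**Theorem 2.4.** *Assume the Infill Condition and one of the following:*

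*(i) the Origin Condition holds;*

*(ii) $\nu<1$, $2\nu+d\le3$ and $1-T(x)=o(|x|^{2\nu})$ as $x\to 0$.*

*Then*

$$\lim_{n\to\infty}\frac{\mathrm{MSE}(E_n)}{\sigma^2(E_n)}=1,\qquad \lim_{n\to\infty}\frac{\varrho(E_n)}{\sigma^2(E_n)}=1 .$$

Since $T$ is even, order $\beta$ implies $1-T(x)=O(|x|^{\min(\beta,2)})$. Hence (ii) covers every taper of order $\beta>2\nu$ when $d=2$ and $\nu\le1/2$, including the case of the exponential covariance.

## 3 Tapers That Fail

### 3.1 Counterexamples

**Theorem 3.1.** *Let $d\ge2$, $2\nu+d>3$ and $\theta>0$. Suppose that $0<\beta<2\nu+d-1$ and that $\beta$ is not an even integer. There is a taper $T$ with the following properties.*

1. *$T$ is supported in $\{|x|\le\theta\}$, is infinitely differentiable on $\mathbb R^d\setminus\{0\}$, and has a strictly positive spectral density.*
2. *The PIT of $T$ has exponent $\beta$.*
3. *For some sequence satisfying the Infill Condition,*
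$$\limsup_{n\to\infty}\frac{\mathrm{MSE}(E_n)}{\sigma^2(E_n)}>1,$$
*and this upper limit is infinite if $\nu>1$.*

*If $\beta<2\nu+1/2$, then $T$ can be chosen isotropic.*

The idea is as follows. Observations are placed on a slightly corrugated hypersurface near $x^*$, which in the plane is a wavy transect. When $2\nu+d>3$, averages of the normal derivative of $Z$ over a hyperplane exist. The corrugation shifts them to a high frequency $\rho$, where the field has little variance, and the optimal predictor recovers them. A small spectral peak of the taper at $\rho$ makes the tapered predictor discard this signal as noise.

The remaining lower bound holds in every dimension.

**Proposition 3.2.** *For all $d$ and $\nu$ there is an isotropic taper, positive definite in $\mathbb R^{\max(d,3)}$ and infinitely differentiable away from zero, that has every order $\beta<2\nu$ and for which $\mathrm{MSE}(E_n)/\sigma^2(E_n)$ is unbounded along some sequence satisfying the Infill Condition.*

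### 3.2 Critical Orders

The *critical order* of a class of tapers is the infimum of those $\beta$ for which every member of order $\beta$ is valid. Theorems 2.4 and 3.1 and Proposition 3.2 give Table 1. The entries are the same if only tapers that are infinitely differentiable away from zero are admitted.

Table 1: Critical orders.

| Field | All tapers | Isotropic tapers | Isotropic and positive definite in $\mathbb R^3$ |
|---|---|---|---|
| $d=1$ | $2\nu$ | $2\nu$ | $2\nu$ |
| $d=2$, $\nu\le1/2$ | $2\nu$ | $2\nu$ | $2\nu$ |
| $d=2$, $\nu>1/2$ | $2\nu+1$ | $2\nu+1/2$ | $2\nu$ |
| $d\ge3$ | $2\nu+d-1$ | in $[2\nu+1/2,\ 2\nu+1]$ | same as isotropic |

As an illustration, take $d=2$ and $\nu=1.4$. The Wendland$_1$ taper used by Furrer *et al.* (2006) has a cubic PIT and is valid by case (c). Theorem 3.1 gives another isotropic taper with a cubic PIT, smoother away from zero, whose loss of efficiency is unbounded.

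The positive results also reach beyond any condition on the limit of $(f*g)/f$. In the notation of Appendix B, normalize $\sum_{j\ge1}2^{-j\beta'}\psi(x/\theta)\Omega(2^jx)$ to a taper. It has every order below $\beta'$. The bounds (B.1) show that $(f*g)/f$ is unbounded if $\beta'<2\nu+d$ in the general case, or $\beta'<2\nu+1$ in the isotropic case. The taper is nevertheless valid as soon as $\beta'$ exceeds the critical order.

## 4 Discussion

Being smoother than the field at the origin guarantees validity on the line, and in the plane up to and including the exponential covariance. In all other cases it does not, even for isotropic tapers. For planar data there is a simple remedy, which is to use an isotropic taper that is positive definite in three dimensions.

The designs in Theorem 3.1 are very uneven, and we do not claim that these tapers fail on grids or at independent random locations. Two questions are left open. We have not classified the tapers whose order is exactly critical. For isotropic tapers with $d\ge3$ a gap of one half remains. The relevant step there is the weighted Fourier restriction estimate (A.6), and results such as those of Du and Zhang (2019) are a natural tool for narrowing the gap.

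## Appendix A: Proofs

The multiscale cutoffs below are modeled on proofs of spectral synthesis in Sobolev spaces by Hedberg and Netrusov (Adams and Hedberg, 1996, Chapters 9 and 10). The splitting (A.4) is a paraproduct in the sense of Bony (1981). Lemma A.2 adapts the use of monotonicity intervals and $p$-variation in the theory of composition operators (Bourdaud and Meyer, 1991; Bourdaud *et al.*, 2006).

We write $\lesssim$ for an inequality up to a constant factor, and $\hat u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$. The reproducing kernel space of $K$ is $H=H^s(\mathbb R^d)$, with $\|u\|^2=(2\pi)^{-2d}\int|\hat u|^2/f$. The dual norm is $\|\cdot\|_K$, and

$$1/\sigma(E)=\min\{\|u\|:u(0)=1,\ u=0\text{ on }E\}. \tag{A.1}$$

The inequalities $(1+|\xi|)^{-2s}\lesssim f(\omega-\xi)/f(\omega)\lesssim(1+|\xi|)^{2s}$ give

$$f*g\gtrsim f\ \text{ for every taper},\qquad f*g\lesssim f\ \text{ if } T\in C^\infty. \tag{A.2}$$

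We also put $f_0(\omega)=c_K|\omega|^{-2s}$, so that $f\le f_0$.

### Cutoff functions

Let $M=\max(2,\lfloor s\rfloor+1)$. Take a smooth radial Littlewood–Paley decomposition $u=\sum_{l\ge0}u_l$ with $\hat u_l=p_l\hat u$. Here $p_0$ is supported in $|\omega|\le2$, and $p_l$ in $2^{l-1}\le|\omega|\le2^{l+1}$ for $l\ge1$. Put $b_l=2^{ls}\|u_l\|_2$, so that $\sum b_l^2\asymp\|u\|^2$, and put $u_{<i}=\sum_{l<i}u_l$.

For a cube $Q$ of level $i$, let $cQ$ be its closed concentric dilate, and define

$$a_Q=2^{i\nu}\max_{|\gamma|\le M}2^{-i|\gamma|}\sup_{2Q}|\partial^\gamma u_{<i}|,\qquad e_Q=2^{-iM}\sup_{2Q}|\nabla^Mu_{<i}|+\sup_{2Q}|u-u_{<i}| .$$

Sobolev's inequality on cubes of side $2^{-\max(i,l)}$ and Bernstein's inequality yield

$$\sum_{Q\text{ of level }i}|Q|\sup_{2Q}|\partial^\gamma u_l|^2\lesssim2^{2l|\gamma|}\max(1,2^{(l-i)d})\|u_l\|_2^2 .$$

It follows that

$$\Big(\sum_{Q\text{ of level }i}2^{2i\nu}e_Q^2\Big)^{1/2}\lesssim\sum_{l<i}2^{(l-i)(M-s)}b_l+\sum_{l\ge i}2^{(i-l)\nu}b_l .$$

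Young's inequality for sequences now gives

$$\sum_{i\ge0}\ \sum_{Q\text{ of level }i}2^{2i\nu}e_Q^2\lesssim\|u\|^2. \tag{A.3}$$

**Lemma A.1.** *Let $\mathcal A$ be a family of dyadic cubes from finitely many levels, and let $N\ge1$. There is a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one outside $\bigcup_{Q\in\mathcal A}2Q$, vanishes at every point lying in $\frac32Q$ for at least $N$ cubes $Q\in\mathcal A$, and satisfies*

$$\|\chi u\|\le\Big(1+\frac CN\Big)\|u\|+\frac CN\Big(\sum_{Q\in\mathcal A}a_Q^2\Big)^{1/2},\qquad u\in H,$$

*with $C=C(d,\nu,\alpha)$.*

*Proof.* Let $\phi_Q$ be rescaled copies of one nonnegative bump, equal to one on $\frac32Q$ and supported in $2Q$. Fix a smooth $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. Put

$$\chi_i=\Phi\Big(N^{-1}\sum_{Q\in\mathcal A,\ \mathrm{level}\le i}\phi_Q\Big),\qquad \chi_{-1}=1,\qquad \vartheta_i=\chi_i-\chi_{i-1},$$

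and let $\chi$ be the eventual value of $\chi_i$. The bumps of one level have bounded overlap. Hence $|\partial^\gamma\chi_i|\lesssim N^{-1}2^{i|\gamma|}$ for $1\le|\gamma|\le M$, and $\vartheta_i$ obeys the same bound for $0\le|\gamma|\le M$. We have

$$\chi u=\sum_l\chi_lu_l+\sum_i\vartheta_iu_{<i}. \tag{A.4}$$

Consider the second sum. Let $a_i^2$ be the sum of $a_Q^2$ over the cubes of $\mathcal A$ of level $i$. The function $\vartheta_i$ is supported in the doubles of these cubes, so

$$\|\vartheta_iu_{<i}\|_2+2^{-iM}\|\vartheta_iu_{<i}\|_{H^M}\lesssim N^{-1}2^{-is}a_i .$$

Therefore $2^{js}\|(\vartheta_iu_{<i})_j\|_2\lesssim N^{-1}a_iw_{j-i}$, where $w_k=\min(2^{ks},2^{-k(M-s)})$ is summable over $\mathbb Z$. By Young's inequality the second sum has norm $\lesssim N^{-1}(\sum a_i^2)^{1/2}$.

For the first sum, let $\Lambda_j$ be the Fourier multiplier with symbol $(2\pi)^{-d/2}p_j(f\sum_lp_l^2)^{-1/2}$. Then $\|v\|^2=\sum_j\|\Lambda_jv\|_2^2$ exactly. The kernel $k_j$ of $\Lambda_j$ satisfies $\int|k_j|\lesssim2^{js}$ and $\int|x||k_j|\lesssim2^{j(s-1)}$. We claim that

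$$\|\Lambda_j(\chi_lu_l)-\chi_j\Lambda_ju_l\|_2\lesssim N^{-1}b_lw_{j-l}. \tag{A.5}$$

For $|j-l|\le3$ this follows from the kernel bounds, $|\nabla\chi_l|\lesssim2^l/N$ and $|\chi_l-\chi_j|\lesssim1/N$.

For $|j-l|>3$ we have $\Lambda_ju_l=0$. Put $m=\max(j,l)$. Let $\chi_l^\flat$ be the convolution of $\chi_l$ with a dilate of a fixed Schwartz function, whose transform equals one near zero and vanishes for $|\omega|>2^{m-3}$. The frequency supports give $\Lambda_j(\chi_l^\flat u_l)=0$. Taylor's formula gives $|\chi_l-\chi_l^\flat|\lesssim N^{-1}2^{(l-m)M}$, and (A.5) follows.

Sum (A.5) over $l$ and take the $\ell^2$ norm in $j$. Since $0\le\chi_j\le1$, the first sum in (A.4) has norm at most $(1+C/N)\|u\|$. □

### The Thinning Theorem

*Proof.* (Theorem 2.1) Let $\mathcal P$ be the space of polynomials of degree less than $M$, and let $J=\dim\mathcal P\ge2$. By Wongkew (1993), the points of the unit cube within distance $r$ of the zero set of a nonzero $p\in\mathcal P$ have volume at most $C(d,M)r$. So this zero set meets at most $C'2^{k(d-1)}$ closed subcubes of level $k$.

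Fix $k$ with $C'2^{k(d-1)}\le2^{kt}$. By compactness of the unit sphere of $\mathcal P$ and scaling, there is a $\tau>0$ with the following property. For every dyadic cube $Q$ and every nonzero $p\in\mathcal P$, the set $\{x\in Q:|p(x)|\le\tau\sup_Q|p|\}$ meets at most $2^{kt}$ of the subcubes $k$ levels below $Q$.

Call $Q$ *central* if $0$ is one of its vertices. If $Q$ is not central, then $0\notin2Q$ and no subcube of $Q$ is central. Call $Q$ *full* if it is not central, meets $E$, and

$$\max_{E\cap Q}|p|\ge\tau\sup_Q|p|\qquad\text{for all }p\in\mathcal P .$$

In a cube that is neither central nor full, $E$ meets at most $2^{kt}$ subcubes $k$ levels down.

In each full cube choose a set $W_Q\subset E\cap Q$ of $J$ points that maximizes the absolute Vandermonde determinant. Its Lagrange polynomials are bounded by one on $E\cap Q$. Hence $\sup_Q|p|\le(J/\tau)\max_{W_Q}|p|$ for $p\in\mathcal P$. A full cube contains at least two points of $E$, so there are finitely many full cubes.

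Let $\mathcal T$ consist of the cubes that meet $E$ and have fewer than $N$ full strict ancestors. Let $\mathcal A$ consist of the full cubes in $\mathcal T$. Define

$$F=\bigcup_{Q\in\mathcal A}W_Q\ \cup\ \{x\in E:x\text{ lies in fewer than }N\text{ full cubes}\}.$$

*Accuracy.* Let $u$ attain the minimum in (A.1) for $F$. Take $Q\in\mathcal A$ of level $i$, and let $p\in\mathcal P$ be the Taylor polynomial of $u_{<i}$ at the center of $Q$. Since $u=0$ on $W_Q$, we have $|p|\lesssim e_Q$ on $W_Q$, and so $\sup_Q|p|\lesssim e_Q/\tau$. Equivalence of norms on $\mathcal P$ and Taylor's formula give $a_Q\lesssim2^{i\nu}e_Q/\tau$. By (A.3) and Lemma A.1,

$$\|\chi u\|\le(1+C_\tau/N)\|u\| .$$

A point of $E\setminus F$ lies in at least $N$ full cubes, and the $N$ largest of them belong to $\mathcal A$. Thus $\chi u$ vanishes on all of $E$. Also $\chi(0)=1$. By (A.1), $\sigma(F)\le(1+C_\tau/N)\sigma(E)$. We fix $N\ge C_\tau/\eta$.

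*Thinness.* For $Q$ of level $i$, let $n_j(Q)$ be the number of cubes of $\mathcal T$ of level $j$ inside $Q$.

Suppose first that $Q$ is not central and $j=i+mk$. Give $Q$ unit mass. Pass the mass down $k$ levels at a time, dividing it equally among the subcubes that meet $E$. On the way to a member of $\mathcal T$, at most $N$ steps start from a full cube. Each member therefore receives mass at least $2^{-kdN}2^{-mkt}$, and $n_j(Q)\le2^{kdN}2^{(j-i)t}$. Other values of $j$ cost a further factor $2^{kd}$, because $\mathcal T$ contains the ancestors of its members.

A central cube $Q$ has one central subcube, and fewer than $2^d$ maximal noncentral subcubes, at each level. Summing a geometric series, which is possible because $t>0$, gives $n_j(Q)\le A'2^{(j-i)t}$ for all $Q$.

Finally, a cube of level $j$ in $Q$ that meets $F$ either belongs to $\mathcal T$ or meets $W_{Q'}$ for some $Q'\in\mathcal A$ of level less than $j$. At most $N$ such cubes $Q'$ strictly contain $Q$, and the others lie in $Q$. The total count is at most

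$$n_j(Q)+JN+J\sum_{i\le l<j}n_l(Q)\le A2^{(j-i)t}.\qquad\square$$

### The two propositions

*Proof.* (Proposition 2.2) Choose a multi-index $\gamma$ of minimal length with $m=\int(-y)^\gamma T(y)\,dy\ne0$. It exists because $T$ is nonzero and compactly supported. Then $\int T(y)(x-y)^\gamma dy=m$ for all $x$. Let $p(y)=y^\gamma/m$ on a sufficiently large ball and $p=0$ elsewhere, so that $T*p=1$ on $\mathcal D$.

By the Cauchy–Schwarz inequality, with $\kappa=\|p\|_T^2$,

$$\Big(\sum c_x\Big)^2\le\kappa\sum c_xc_yT(x-y)$$

for all real coefficients indexed by $E\cup\{0\}$. Hence the matrix $(\kappa T(x-y)-1)$ is positive semidefinite.

By the definition of $\sigma^2(E)$, the matrix $(K(x-y))$ stays positive semidefinite when $\sigma^2(E)$ is subtracted from its $(0,0)$ entry. The Schur product of these two matrices is positive semidefinite. Its quadratic form at $\tilde\ell$ equals $\kappa(\varrho-\sigma^2)-(\mathrm{MSE}-\sigma^2)$. □

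*Proof.* (Proposition 2.3) Take an integer $m>\beta/2$. The central difference of $T$ of order $2m$ at zero gives

$$\int(2-2\cos\xi\cdot h)^mg(\xi)\,d\xi=O(|h|^\beta).$$

Averaging over $|h|\le1/\rho$ shows that $\int_{|\xi|>\rho}g\lesssim\rho^{-\beta}$. By restricting $g$ to the shells $2^k<|\xi|\le2^{k+1}$ we obtain

$$g(\xi)\,d\xi=\mu_0+\sum_{k\ge1}c_k\mu_k,\qquad 0\le c_k\lesssim2^{-k\beta}.$$

Here $\mu_0$ has bounded support and $\mu_k$ is a probability measure on $|\xi|\le2^{k+1}$. In case (c), the extension of $T$ to $\mathbb R^3$ has the same radial profile and so also has order $\beta$. We then carry out this decomposition in $\mathbb R^3$ and project the measures to the plane.

Choose $0<\varepsilon<\min(1,\beta-2\nu-\Delta)$ and $t=d-1+\varepsilon$. Let $\rho=2^k$, and let $U$ be the $1/\rho$-neighborhood of the support of $\ell$. Thinness gives $|U\cap B(x,r)|\lesssim\rho^{t-d}r^t$ for all balls, with a constant depending on $A$. We claim that

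$$\int|\hat v|^2d\mu_k\lesssim\rho^{\Delta+\varepsilon-d}\|v\|_2^2\qquad\text{for }v\in L^2(U). \tag{A.6}$$

In cases (a), (b) and (c) we have $|\hat\mu_k(x)|\lesssim(1+\rho|x|)^{-q}$ with $q=0$, $1/2$ and $1$, respectively. Indeed, in the last two cases $\hat\mu_k$ is an average of $J_0(R|x|)$ or of $\sin(R|x|)/(R|x|)$ over $\rho<R\le2\rho$. Schur's test bounds the constant in (A.6) by

$$\sup_x\int_U|\hat\mu_k(x-y)|\,dy\lesssim\rho^{t-q-d}=\rho^{\Delta+\varepsilon-d},$$

where we summed over dyadic annuli and used $t>q$.

In case (d), take $\zeta\in C_c^\infty$ equal to one on the unit ball. Then $|\hat v|^2\lesssim|\hat v|^2*|\hat\zeta|$. Isotropy gives $\sup_\omega\int|\hat\zeta(\xi-\omega)|\,d\mu_k(\xi)\lesssim\rho^{1-d}$, and (A.6) follows again.

Now let $\phi$ be a smooth probability density supported in $|x|\le1/12$, and put $v=\ell*\rho^d\phi(\rho\,\cdot)$. Then $v$ is supported in $U$, $\|v\|_2^2\lesssim\rho^{2s}\|\ell\|_K^2$, and $|\hat\ell|\le2|\hat v|$ on $|\omega|\le6\rho$. Applying (A.6) to modulations of $v$ gives

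$$\int|\hat\ell(\omega+\xi)|^2d\mu_k(\xi)\lesssim\rho^{2\nu+\Delta+\varepsilon}\|\ell\|_K^2,\qquad|\omega|\le4\rho .$$

For $|\omega|>4\rho$ and $|\xi|\le2\rho$ we have $f(\omega)\lesssim f(\omega+\xi)$. Integrating against $f(\omega)\,d\omega$ over both regions yields

$$c_k\int|\hat\ell|^2(f*\mu_k)\lesssim2^{-k(\beta-2\nu-\Delta-\varepsilon)}\|\ell\|_K^2 .$$

For large $k_0$, the terms with $k>k_0$ therefore contribute at most $(\eta/2)\|\ell\|_K^2$. The remaining part $\mu$ of the spectral measure has bounded support and mass at most one. So $f*\mu$ is bounded, and $f*\mu\le(1+\eta/2)f$ outside some ball. This proves (1). □

### An approximation lemma for rough fields

**Lemma A.2.** *Let $s\le3/2$, and let $u\in H$ be real and compactly supported. Then $u$ is a limit in $H$ of functions whose supports are compact and disjoint from $\{u=0\}$.*

*Proof.* Here $M=2$. We first show that, for $i\ge1$,

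$$\sum a_Q^2\lesssim i\,\|u\|^2, \tag{A.7}$$

where the sum is over the cubes of level $i$ that contain a zero $z_Q$ of $u$.

Write $v=u_{<i}$, $r=2^{-i}$ and $G_Q=\max_k|\partial_kv(z_Q)|$. Since $|v(z_Q)|\le e_Q$, we have $a_Q\lesssim2^{i\nu}(rG_Q+e_Q)$. By (A.3), the cubes with $rG_Q\le C_1e_Q$ contribute $\lesssim\|u\|^2$.

Take $C_1$ large. On each of the other cubes there is a $k$ such that $|\partial_kv|\ge G_Q/2$ and $|v|\le C_2r|\partial_kv|$ throughout the cube. These cubes contribute at most a constant times

$$2^{2is}r^2\sum_k\int_{\{|v|\le C_2r|\partial_kv|\}}|\partial_kv|^2 . \tag{A.8}$$

Let $y$ be the restriction of the Schwartz function $v$ to a line parallel to the $k$th axis. On a component $I$ of $\{y'\ne0\}$ the function $y$ is monotone. With $m_I=\sup_I|y'|$ we get

$$\int_{I\cap\{|y|\le C_2r|y'|\}}y'^2\le m_I\int_{I\cap\{|y|\le C_2rm_I\}}|y'|\le2C_2r\,m_I^2 .$$

Define the seminorm $V(\phi)=\sup(\sum_j|\phi(t_{j+1})-\phi(t_j)|^2)^{1/2}$, the supremum being over finite increasing sequences. Since $y'$ tends to zero at the ends of each $I$, we have $\sum_Im_I^2\le V(y')^2$. Moreover, for every $R>0$,

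$$V(\phi)^2\lesssim R\|\phi\|_2^2+R^{-1}\|\phi'\|_2^2 .$$

To see this, use the Cauchy–Schwarz inequality on intervals shorter than $1/R$. On longer intervals, bound each endpoint value by Sobolev's inequality on the adjacent subinterval of length $1/R$.

Apply this bound to $\partial_ku_l$ with $R=2^l$, integrate over the lines, and sum over $l<i$ by Minkowski's inequality. Then (A.8) is at most a constant times

$$2^{i(2s-3)}\Big(\sum_{l<i}2^{l(3/2-s)}b_l\Big)^2\le\Big(\sum_{l<i}b_l\Big)^2\lesssim i\,\|u\|^2 .$$

This proves (A.7).

Apply Lemma A.1 to all cubes of levels $N<i\le2N$ that contain a zero of $u$. The resulting cutoff $\chi^{(N)}$ vanishes near every zero of $u$. By (A.7), the sequence $\chi^{(N)}u$ is bounded in $H$. It converges to $u$ pointwise and in $L^2$, hence weakly in $H$. By Mazur's lemma, suitable convex combinations converge in norm. □

### The Taper Theorem in the spatial domain

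*Proof.* (Theorem 2.4) Write $\sigma_n=\sigma(E_n)$ and $\varrho_n=\varrho(E_n)$. By Proposition 2.2 it suffices to show that $\limsup\varrho_n/\sigma_n^2\le1$. We work along a subsequence that realizes this upper limit, and pass to further subsequences freely.

*Case (i).* Fix $\eta>0$ and take $t$ from Proposition 2.3. Let $F_n\subset E_n$ be given by Theorem 2.1. Let $\ell_n$ be the optimal error functional for $F_n$, divided by $\sigma_n$, so that $\|\ell_n\|_K\le1+\eta$. All the measures $\ell_n$ and $\ell_n-\ell_m$ have $(2A+1,t)$-thin supports.

By (1), $\hat\ell_n$ is bounded in $L^2(f*g)$. We may assume that it converges weakly there to some $q$. By (A.2) it also converges weakly to $q$ in $L^2(f)$. We may further assume that $\|\hat\ell_n-q\|$ converges in both spaces.

If $\zeta\in C_c^\infty$ equals one on $\mathcal D$, then $\hat\ell_n(\omega)=\ell_n(\zeta e^{-i\omega\cdot})$. So the functions $\hat\ell_n$ are locally bounded and equicontinuous, and we may assume that they converge locally uniformly.

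In either space, weak convergence gives

$$\lim_m\lim_n\|\hat\ell_n-\hat\ell_m\|^2=2\lim_n\|\hat\ell_n-q\|^2 .$$

Applying (1) to $\ell_n-\ell_m$, we conclude that

$$\lim_n\|\hat\ell_n-q\|^2_{L^2(f*g)}\le(1+\eta)\lim_n\|\hat\ell_n-q\|^2_{L^2(f)}\le(1+\eta)^3 .$$

Since $0$ is a limit of design points, $\hat\delta_0$ lies in the closed span of the $\hat\delta_{x_j}$ in $L^2(f*g)$. Hence so does $q$. Choose a finite combination $\lambda$ of the $\delta_{x_j}$ with $\|\hat\lambda-q\|_{L^2(f*g)}\le\eta$. For large $n$, $\sigma_n(\ell_n-\lambda)$ is an error functional for $E_n$. Therefore

$$\limsup\varrho_n^{1/2}/\sigma_n\le(1+\eta)^{3/2}+\eta,$$

and $\eta$ is arbitrary.

*Case (ii).* Let $h_n=\operatorname{dist}(0,E_n)\to0$. We may assume that $E_n/h_n$ converges to a nonempty closed set $F\subset\{|x|\ge1\}$ in the following sense. Each point of $F$ is a limit of points of $E_n/h_n$, and each compact set disjoint from $F$ is eventually disjoint from $E_n/h_n$.

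Let $V_*$ be the infimum of $\int|\hat\ell|^2f_0$ over the error functionals of total mass zero for finite subsets of $F$. It is finite because $\nu<1$. As $x\to0$,

$$1-K(x)T(x)\sim\int(1-\cos\omega\cdot x)f_0(\omega)\,d\omega=c|x|^{2\nu}.$$

Move the atoms of such a functional to nearby points of $E_n/h_n$ and rescale. This gives

$$\limsup\varrho_n/h_n^{2\nu}\le V_* . \tag{A.9}$$

A bump of radius $h_n$ in (A.1) shows that $\varrho_n\ge\sigma_n^2\gtrsim h_n^{2\nu}$. Hence $V_*>0$.

For the matching lower bound, consider functions of the form

$$u(x)=u(0)+\int(e^{-i\omega\cdot x}-1)\,q(\omega)f_0(\omega)\,d\omega,\qquad [u]^2:=\int|q|^2f_0<\infty .$$

Every $v\in H$ has this form, with $[v]^2=(2\pi)^{-2d}\int|\hat v|^2/f_0\le\|v\|^2$. Also $h^{2\nu}\|v(\cdot/h)\|^2\to[v]^2$ as $h\to0$.

Let $e$ be the element of least norm in the $L^2(f_0)$-closure of the affine set of transforms that defines $V_*$. Then $\int\hat\ell\,\bar ef_0=V_*$ on that set. Take $u(0)=1$ and $q=\bar e/V_*$. The function $u$ is real and $[u]^2=1/V_*$. The choice $\ell=\delta_0-\delta_y$ shows that $u(y)=0$ for $y\in F$.

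Let $\zeta\in C_c^\infty$ equal one near zero, and put $\zeta_R=\zeta(\cdot/R)$. We claim that $\zeta_Ru\in H$ and $[\zeta_Ru-u]\to0$ as $R\to\infty$. Splitting $q$ at $|\omega|=1$ and using $\nu<1$ gives $\|\zeta(u-u(0))\|\lesssim[u]$. By scaling, $[\zeta_R(u-u(0))]\lesssim[u]$ uniformly in $R$. Moreover $[\zeta_R]=R^{-\nu}[\zeta]\to0$. The claim holds when $u$ is a constant plus a Schwartz function, and it follows in general by density.

Apply Lemma A.2 to $\zeta_Ru$. For each $\eta>0$ we obtain $v\in H$ with compact support disjoint from $F$, with $v(0)=1$ and $[v]^2\le1/V_*+\eta$. For large $n$, $v(\cdot/h_n)$ vanishes on $E_n$. By (A.1), $\liminf\sigma_n^2/h_n^{2\nu}\ge V_*$. Together with (A.9) this finishes the proof. □

## Appendix B: Construction of the Taper Functions

Multiplying a taper by a positive constant does not change the predictor, so we normalize only at the end. Fix a radial positive definite $\psi\in C_c^\infty(\mathbb R^{\max(d,3)})$, supported in the unit ball, with $\psi(0)=1$, and restrict it to $\mathbb R^d$.

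We treat two cases together.

- In the *general case*, $\Omega(x)=\cos(x\cdot e_1)$ and $\Delta=d-1$.
- In the *isotropic case*, $\Omega$ is the average of this function over rotations and $\Delta=1/2$.

For $r>0$ define the positive definite function

$$S_\rho(x)=\rho^{-2\nu-\Delta}(\log\rho)^2\,\psi(x/r)\,\Omega(\rho x).$$

By (A.2), the spectral density $f_\rho$ of $KS_\rho$ satisfies, in the two cases respectively,

$$\frac{f_\rho(\omega)}{S_\rho(0)}\gtrsim(1+|\omega\mp\rho e_1|)^{-2s},\qquad \frac{f_\rho(\omega)}{S_\rho(0)}\gtrsim\rho^{1-d}\big(1+\big||\omega|-\rho\big|\big)^{-2s}. \tag{B.1}$$

The constants depend on $r$ but not on $\rho\ge2$. The isotropic test function below is Knapp's example from Fourier restriction theory. The same concentration governs restrictions of eigenfunctions to curves (Burq *et al.*, 2007).

**Lemma B.1.** *Let $d\ge2$ and $s>3/2$. There is a $c_0=c_0(d,\nu,\alpha)>0$ with the following property. Let $R_0=1+c_0$ if $\nu\le1$, and let $R_0$ be arbitrary if $\nu>1$. Fix an unnormalized taper $T$, a finite $X\subset\mathcal D\setminus\{0\}$ and $r>0$. For every sufficiently large $\rho$ there is a finite $Y\subset\mathcal D\setminus\{0\}$ such that the taper $T+S_\rho$ has*

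$$\mathrm{MSE}(X\cup Y)>R_0\,\sigma^2(X\cup Y).$$

*Proof.* Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. We take $h$ small, with $B(0,3h)\subset\mathcal D\setminus X$, and then let $\rho\to\infty$. Put

$$b=\rho^{1/2-s}(\log\rho)^{1/2},\qquad \Gamma_\rho=\{(y,-h+b\cos\rho y_1):|y|\le h\}.$$

Note that $b\sqrt\rho\to0$. Let $\phi$ be a smooth even probability density supported in the unit ball of $\mathbb R^{d-1}$, and let $\phi_h=h^{1-d}\phi(\cdot/h)$.

A function $v\in H$ has traces $v_0=v(\cdot,-h)\in H^{s-1/2}$ and $v_1=\partial_zv(\cdot,-h)\in H^{s-3/2}$. Thus $L_j(v)=\int v_j\phi_h$, $j=0,1$, are bounded functionals on $H$.

*Step 1: the data determine $L_0$ and $L_1$ in the limit.* Let $0<\varepsilon<\min(1,s-3/2)$. Sobolev's inequality in the variable $z$ gives

$$v(y,-h+b\cos\rho y_1)=v_0(y)+b\cos(\rho y_1)v_1(y)+O(b^{1+\varepsilon}\|v\|)\quad\text{in }L^2(dy).$$

Integration against $\phi_h$ yields $L_0(v)+O(b\|v\|)$. Integration against $2b^{-1}\cos(\rho y_1)\phi_h$ yields

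$$L_1(v)+\int v_1\cos(2\rho y_1)\phi_h+\frac2b\int v_0\cos(\rho y_1)\phi_h+O(b^\varepsilon\|v\|).$$

By the trace bounds, the two middle terms are $O(\rho^{3/2-s}\|v\|)$ and $O(b^{-1}\rho^{1/2-s}\|v\|)$. Both are $o(1)\|v\|$.

The map $x\mapsto\delta_x$ is continuous in $\|\cdot\|_K$, so these two integrals over $\Gamma_\rho$ can be approximated in norm by Riemann sums. We may therefore choose finite sets $Y=Y_\rho\subset\Gamma_\rho$ such that the distances of $L_0$ and $L_1$ from $\operatorname{span}\{\delta_x:x\in Y\}$ tend to zero. We include $(0,-h+b)$ in $Y$. Then

$$\limsup_\rho\sigma^2(X\cup Y)\le V_h:=2\{1-K(he_1)\}. \tag{B.2}$$

*Step 2: the tapered predictor ignores the corrugation.* Write its error functional as $\ell_\rho=\delta_0-\lambda_X-\lambda_Y$, with $\lambda_X$ supported on $X$ and $\lambda_Y$ on $Y$. We claim that

$$\lambda_Y(u)\to0\quad\text{for every }u\in C_c^\infty\text{ that vanishes on }\{z=-h\}. \tag{B.3}$$

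Only the values of $u$ near the disk $\{|y|\le h,\ z=-h\}$ matter. We may therefore assume that $u=(z+h)\zeta$, where $\zeta\in C_c^\infty$ vanishes on $X\cup\{0\}$.

In the general case put $w=b\cos(\rho y_1)\zeta$. In the isotropic case put

$$w=b\cos(\rho y_1)\,\zeta\,\zeta_1\big(\sqrt\rho\,(z+h)\big),$$

where $\zeta_1\in C_c^\infty(\mathbb R)$ equals one near zero. For large $\rho$ we have $w=u$ on $Y$ and $w=0$ on $X\cup\{0\}$. Hence

$$|\lambda_Y(u)|^2=|\ell_\rho(w)|^2\lesssim\int|\hat\ell_\rho|^2f_\rho\cdot\int|\hat w|^2/f_\rho .$$

The first factor is at most $\|\ell_\rho\|^2_{K(T+S_\rho)}\le T(0)+S_\rho(0)$, which is bounded.

For the second factor, split the cosine into two exponentials. In the general case, (B.1) gives the bound $Cb^2/S_\rho(0)=C/\log\rho$.

In the isotropic case write $\omega=\pm\rho e_1+(\xi,\sqrt\rho\,\tau)$ with $\xi\in\mathbb R^{d-1}$ and $\tau\in\mathbb R$. The transform of the corresponding term is $b\rho^{-1/2}$ times a function that decreases rapidly in $(\xi,\tau)$, uniformly in $\rho$. Also $\big||\omega|-\rho\big|\le|\xi|+\tau^2/2$ and $d\omega=\sqrt\rho\,d\xi\,d\tau$. By (B.1), the second factor is at most

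$$Cb^2\rho^{-1/2}\rho^{d-1}/S_\rho(0)=C/\log\rho .$$

This proves (B.3).

*Step 3: the case $\nu>1$.* Fix $\zeta\in C_c^\infty$, independent of $h$, with $\zeta(0)=1$ and $\zeta=0$ on $X$. By (B.3), $\ell_\rho((z+h)\zeta)\to h$. Thus $\liminf_\rho\mathrm{MSE}\ge c_Xh^2$ with $c_X>0$.

For $0<\varepsilon'<\min(1,\nu-1)$ we have $H\subset C^{1,\varepsilon'}$. Since $\phi$ is even, Taylor's formula gives $\|\delta_0-L_0-hL_1\|_K\lesssim h^{1+\varepsilon'}$. By Step 1, $\limsup_\rho\sigma^2\lesssim h^{2+2\varepsilon'}$. A sufficiently small $h$ gives the assertion.

*Step 4: the case $\nu\le1$.* As $h\to0$, $V_h\asymp h^{2\nu}$ if $\nu<1$, and $V_h\asymp h^2\log(1/h)$ if $\nu=1$. Integrating out the last frequency coordinate gives

$$\|L_1\|_K^2=c\int_{\mathbb R^{d-1}}|\hat\phi(h\xi)|^2(\alpha^2+|\xi|^2)^{3/2-s}d\xi\asymp V_h/h^2\to\infty .$$

Let $u(x)=L_1(K(x-\cdot))/\|L_1\|_K$. This is the unit vector of $H$ that represents $L_1/\|L_1\|_K$. It is odd under reflection in the hyperplane $z=-h$.

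The radial derivative of $K$ at distance $\tau$ is a negative multiple of $\tau^\nu\mathcal K_{1-\nu}(\alpha\tau)$, where $\mathcal K$ is the modified Bessel function. Its size is of order $V_h/h$ for $h\le\tau\le2h$. Consequently $u(0)\ge2c_1V_h^{1/2}$ for small $h$, with $c_1>0$ independent of $X$. On $X$ the numerator of $u$ stays bounded, so $\max_X|u|\to0$ as $h\to0$.

Set $c_0=\min(1,c_1^2/2)$. Suppose that $\mathrm{MSE}\le(1+c_0)\sigma^2$ along a sequence $\rho\to\infty$. By (B.2), eventually $\|\ell_\rho\|_K^2\le3V_h$. Testing $\ell_\rho$ against fixed bumps at the points of $X$ shows that $\lambda_X$ has total variation at most $C_XV_h^{1/2}$. We take $h$ so small that $C_X\max_X|u|\le c_1$.

The norms $\|\lambda_Y\|_K$ are then bounded, and $u$ is a limit in $H$ of odd functions in $C_c^\infty$. So (B.3) extends to $u$, and

$$\liminf_\rho\ell_\rho(u)\ge c_1V_h^{1/2}.$$

Now $\mathrm{MSE}-\sigma^2$ is the squared norm of the orthogonal projection of $\ell_\rho$ on $\operatorname{span}\{\delta_x:x\in X\cup Y\}$. By Step 1, the unit vector $L_1/\|L_1\|_K$ approaches this span, and its inner product with $\ell_\rho$ is $\ell_\rho(u)$. Hence $\liminf(\mathrm{MSE}-\sigma^2)\ge c_1^2V_h$. By (B.2), this contradicts $\mathrm{MSE}-\sigma^2\le c_0\sigma^2$. □

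*Proof.* (Theorem 3.1) Use the isotropic case if $\beta<2\nu+1/2$, and the general case otherwise. Fix a noninteger $\beta'$ with $\beta<\beta'<2\nu+\Delta$. For fixed $r$, the Hölder norm of $S_\rho$ satisfies

$$\|S_\rho\|_{C^{\beta'}}\lesssim\rho^{\beta'-2\nu-\Delta}(\log\rho)^2\to0 .$$

Let $T_0$ be the product of $\psi(\cdot/\theta)$ and a Matérn covariance of smoothness $\beta/2$. Its PIT has exponent $\beta$ and its spectral density is strictly positive. Let $q_1,q_2,\ldots$ be dense in $\mathcal D\setminus\{0\}$, and let $X_0=\emptyset$.

At stage $j$, apply Lemma B.1 to $T_{j-1}$, $X=X_{j-1}\cup\{q_j\}$ and $r=\theta/j$. The target ratio is $R_j=1+c_0$ if $\nu\le1$, and $R_j=j$ if $\nu>1$. Set $T_j=T_{j-1}+S_\rho$ and $X_j=X\cup Y$. Choose $\rho$ so large that $\|S_\rho\|_{C^{\beta'}}\le2^{-j}$ and that the strict inequalities

$$\mathrm{MSE}(X_i)>R_i\,\sigma^2(X_i),\qquad i\le j,$$

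all hold for $T_j$. For $i<j$ this is possible because, on a fixed finite design, the predictor depends continuously on the values of the taper.

The uniform limit $T=\lim T_j$ is positive definite, is supported in $|x|\le\theta$, and satisfies $\mathrm{MSE}(X_i)\ge R_i\sigma^2(X_i)$ for all $i$. Its spectral density is at least that of $T_0$. The supports of the added terms shrink to the origin, so $T$ is infinitely differentiable elsewhere. Since $T-T_0\in C^{\beta'}$, the PIT of $T$ is that of $T_0$.

It remains to normalize $T$ and to list the points of $X_1,X_2\setminus X_1,\ldots$ in this order. □

*Proof.* (Proposition 3.2) We use the same induction, starting from $T_0=\psi$, with a different step. Let a $C^\infty$ taper $T$, a finite design $X$ and a target ratio be given.

Choose a finite set $G\subset\{|y|\ge1\}$ and polynomials $p_y$, $y\in G$, such that

$$\sum_yp_y(x)p(y)=p(x)\ \text{ for all }p\in\mathcal P,\qquad\sum_yp_y(0)^2\le1/8 .$$

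They are obtained by averaging Lagrange interpolation over sufficiently many disjoint dilates of one unisolvent set. Let $\ell_x=\delta_x-\sum_yp_y(x)\delta_y$, and let $\ell_x^h$ be its image under dilation by $h$. For $|x|\le1$ we have $|\hat\ell_x(\omega)|\lesssim\min(1,|\omega|^M)$.

Take $0<|z|<1/2$, and let $\varepsilon$ be smaller than all distances within $G\cup\{0,z\}$. Use the design $X\cup hG\cup\{hz\}$, and add to $T$ the term

$$S(x)=h^{2\nu}\log(1/h)\,\psi\big(x/(\varepsilon h)\big).$$

For small $h$, this term affects only the diagonal of the covariance matrix. By (A.2), $\|\ell_0^h\|_{KT}^2\lesssim h^{2\nu}$. Comparing the tapered error functional with $\ell_0^h$ gives

$$S(0)\sum\lambda_x^2\le Ch^{2\nu}+S(0)/8 .$$

Hence $|\lambda_{hz}|\le1/2$ for small $h$. Test the tapered error functional against a bump that equals one on $|x|\le h/2$ and vanishes for $|x|\ge h$. This gives $\mathrm{MSE}\ge ch^{2\nu}$, with $c>0$ independent of $z$.

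On the other hand, $\ell_0^h-\ell_z^h$ is an error functional, so

$$\sigma^2\le h^{2\nu}\int|\hat\ell_0-\hat\ell_z|^2f_0 .$$

The integral tends to zero as $z\to0$, by dominated convergence. Choosing first $z$ and then $h$ small makes $\mathrm{MSE}/\sigma^2$ exceed the target.

As $h\to0$, the support of $S$ shrinks to the origin, and each of its Hölder norms of order below $2\nu$ tends to zero. Fix nonintegers $\beta_i\uparrow2\nu$. At stage $j$, take the target ratio $j$ and $\varepsilon h\le 1/j$, and require $\|S\|_{C^{\beta_i}}\le2^{-j}$ for $i\le j$. The normalized limit has all the stated properties. □
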